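# How Many Noisy Labels Make a Loss Both Robust and Reliable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Olmin and Lindsten (2022) showed that neither strictly proper nor symmetric loss functions guarantee a calibrated model under input-dependent label noise. They asked for a loss that preserves accuracy and calibration without an estimate of the noise. Under their noise model, we determine the smallest worst-case calibration error attainable by any loss, for every number of classes, every number of noisy labels per input and every bound on the noise rate. With one label the error is positive. With two classes it is positive for any number of labels, and its exact value comes from Zolotarev's rational approximation of the sign function. Both lower bounds extend to all learning algorithms. With at least three classes, however, two labels suffice: we construct a loss that is robust, recovers the clean class probabilities and uses no information about the noise rate. The construction accounts for all continuous two-label losses with this property. One instance of it attains the minimax finite-sample rate over finite model classes.

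## 1 Introduction and preview of contribution

A classifier trained on corrupted labels should still choose the right class, and its predicted probabilities should still agree with the frequencies of the clean labels. Strictly proper losses deliver both properties on clean data (Gneiting & Raftery, 2007). Robust losses, whose risk minimisers are unchanged by noise, protect the first (Ghosh et al., 2015, 2017; van Rooyen et al., 2015; Lemire Paquin et al., 2026).

The two kinds of loss are known to be in tension. In binary classification, strictly proper losses are not robust (Reid & Williamson, 2010), and symmetric losses do not recover class probabilities (Charoenphakdee et al., 2019). Olmin and Lindsten (2022) proved that no robust multiclass loss is strictly proper and that symmetric losses have uncalibrated risk minimisers. These results do not say how large the error must be, or what further supervision would remove it.

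Existing remedies go through the noise distribution. Loss correction needs the noise rates (Natarajan et al., 2013; Patrini et al., 2017). When the rates are shared between inputs, they can be estimated from repeated labels (Dawid & Skene, 1979). This underlies surrogate scoring rules (Liu et al., 2020) and the recalibration method of Hanada and Futami (2026). For general input-dependent noise, Liu et al. (2023) show that three informative labels identify the transition matrix at an input, and Nguyen et al. (2023) give a condition with $2K-1$ labels for $K$ classes. Identification, however, starts from the exact distribution of the labels at that input. It provides no way to estimate a noise rate that varies arbitrarily between inputs.

We ask what a loss can achieve without such an estimate, and make three contributions.

**Determine the Exact Price of Unknown Noise.** Suppose that each input has $m$ noisy labels. Each label is kept with an unknown probability $s(x)\ge\sigma$ and is otherwise redrawn uniformly. We show (Theorem 3.1) that the smallest worst-case calibration error of a loss is as follows.

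| | $m=1$ | $m\ge2$ |
|---|---|---|
| $K=2$ | $\frac14(1-\sigma)$ | $\frac14(1-\rho_m(\sigma))$ |
| $K\ge3$ | $\frac{K-1}{2K}(1-\sigma)$ | $0$ |

Here $\rho_m(\sigma)<1$ is an explicit elliptic modulus. No learning algorithm does better at any sample size. We also extend the negative result of Olmin and Lindsten from symmetric losses to all robust single-label losses, with a sharp constant (Proposition 3.2).

**Construct Losses That Are Robust and Strictly Proper.** For $K\ge3$, every bounded loss has a two-label version whose conditional mean is the clean loss multiplied by $s(x)^2$ (Proposition 3.3). Applied to a strictly proper loss, this provides the guarantees that Olmin and Lindsten asked for, using the fewest labels possible. Every continuous two-label solution has the same risk as one of these, up to a constant (Proposition 3.4).

**Show That the Construction Is Statistically Optimal.** With a smoothed logarithmic loss, empirical risk minimisation attains the minimax rate over finite model classes, including its dependence on $\sigma$ and $K$ (Proposition 3.5). The function $s$ only has to be measurable.

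## 2 Preliminaries

Let $X\sim\mu$ be the input and $Y\in\mathcal Y=\{1,\dots,K\}$ the clean label, and let $g_k(x)=\mathbb P(Y=k\mid X=x)$. We write $\Delta$ for the probability simplex in $\mathbb R^K$, $e_k$ for its vertices and $u$ for its centre.

**Definition 2.1** (Simple non-uniform noise, see Ghosh et al., 2017). Given $X=x$ and $Y=y$, a noisy label equals $y$ with probability $1-\omega(x)$ and each other class with probability $\omega(x)/(K-1)$, where $0\le\omega(x)<(K-1)/K$.

Put $s(x)=1-K\omega(x)/(K-1)\in(0,1]$. Equivalently, the label is *kept* with probability $s(x)$ and is otherwise *redrawn* uniformly from $\mathcal Y$.

We observe $m$ such labels $Z=(Z_1,\dots,Z_m)$, independent given $(X,Y)$. Olmin and Lindsten consider $m=1$. A *problem* is a triple $(\mu,g,s)$ on some input space, and it has *level* $\sigma\in(0,1)$ if $s\ge\sigma$ everywhere. We write $P_{s,g}$ for the law of $Z$ at an input with values $s$ and $g$.

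### 2.1 Risk Minimisation and Calibration Error

A model is a measurable map $f$ from inputs to $\Delta$. With $d(p,q)=\frac12\|p-q\|_1$, its calibration error is
$$\mathrm{CE}(f)=\mathbb E\,d\big(\mathbb P(Y=\cdot\mid f(X)),\,f(X)\big).$$
The model is *calibrated* if $\mathrm{CE}(f)=0$. Since $\mathbb P(Y=\cdot\mid f(X))=\mathbb E[g(X)\mid f(X)]$, Jensen's inequality gives
$$d\big(\mathbb Ef(X),\mathbb Eg(X)\big)\le \mathrm{CE}(f)\le\mathbb E\,d\big(f(X),g(X)\big).\tag{1}$$

An *$m$-label loss* is a measurable function $L:\Delta\times\mathcal Y^m\to(-\infty,\infty]$, and its noisy risk is $\mathbb E\,L(f(X),Z)$. We take losses to be bounded below so that risks exist. Our lower bounds use finite input spaces and do not need this convention.

A model class is *flexible* if it contains $g$ and consists of all models that are measurable functions of some feature $h(x)$. Taking $h(x)=x$ gives the class of all models. Other choices describe features that determine the class probabilities but possibly not the noise rate.

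**Definition 2.2** (Worst-case calibration error). $\mathcal E(L,\sigma)$ is the supremum of $\mathrm{CE}(f^*)$ over problems of level $\sigma$, flexible classes, and minimisers $f^*$ of the noisy risk in the class. If a minimiser fails to exist in some case, we set $\mathcal E(L,\sigma)=1$.

### 2.2 Proper, Robust and Reliable Loss Functions

A single-label loss $\ell$ is *strictly proper* if, for every $p\in\Delta$, the function $q\mapsto\sum_kp_k\ell(q,k)$ is uniquely minimised at $p$. It is *robust* to a given noise if, for every data distribution, each minimiser of the clean risk $\mathbb E\,\ell(f(X),Y)$ also minimises the noisy risk. It is *calibration-based strictly proper* if the minimisers of the clean risk are always calibrated (Olmin & Lindsten, 2022). Minimisation is over all models unless a class is specified.

The next definition asks for calibration after training on noisy data.

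**Definition 2.3** (Reliable loss). An $m$-label loss is *reliable at level $\sigma$* if, for every problem of that level, the noisy risk has a minimiser and all its minimisers are calibrated.

### 2.3 Zolotarev's Function

For $0<r<1$, let
$$I(r)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-r^2\sin^2\theta}},\qquad \Lambda(r)=\frac{I(r)}{I(\sqrt{1-r^2})}.$$
The function $\Lambda$ increases from $0$ to $\infty$. Define $\rho_m(\sigma)\in(0,1)$ by $\Lambda(\rho_m(\sigma))=m\Lambda(\sigma)$. In particular, $\rho_1(\sigma)=\sigma$ and $\rho_2(\sigma)=2\sqrt\sigma/(1+\sigma)$. We use the following classical result.

**Lemma 2.4** (Zolotarev; see Akhiezer, 1990, §§50–51, and Gawlik & Nakatsukasa, 2020, §2). *There are an even polynomial $A$ and an odd polynomial $B$, both of degree at most $m$, such that $A>0$ and $\rho_m(\sigma)\le B/A\le1$ on $[\sigma,1]$. The ratio $B/A$ takes the values $\rho_m(\sigma)$ and $1$ alternately at $m+1$ successive points of this interval.*

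## 3 Main results

Following Olmin and Lindsten, we evaluate a loss by whether its minimisers under noise

- **(A)** make the same class predictions as $g$,
- **(B)** equal $g$,
- **(C)** are calibrated.

We find that (A) can always be had at no cost in worst-case calibration error. Properties (B) and (C) can be guaranteed exactly when $K\ge3$ and $m\ge2$. All proofs are in the supplementary material.

### 3.1 The Smallest Attainable Calibration Error

**Theorem 3.1.** *Let $K\ge2$, $m\ge1$ and $0<\sigma<1$. Put*
$$\varepsilon=\frac{K-1}{2K}(1-\rho),\qquad \rho=\begin{cases}\sigma,& m=1,\\ \rho_m(\sigma),& m\ge2,\ K=2,\\ 1,& m\ge2,\ K\ge3.\end{cases}$$

*(i) The minimum of $\mathcal E(L,\sigma)$ over all $m$-label losses is $\varepsilon$. It is attained by a continuous loss whose minimisers almost surely rank the classes as $g(X)$ does and satisfy $d(f^*(X),g(X))\le\varepsilon$.*

*(ii) For every $n$ and every, possibly randomised, algorithm that maps $n$ independent copies of $(X,Z)$ to a model $\hat f$, the supremum of $\mathbb E\,\mathrm{CE}(\hat f)$ over problems of level $\sigma$ is at least $\varepsilon$. This holds even if $\mu$ is known and $g$ is known to be constant.*

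*(iii) An $m$-label loss that is reliable at level $\sigma$ exists if and only if $K\ge3$ and $m\ge2$.*

Consider binary classification with flip probabilities up to $0.4$, so that $\sigma=0.2$. The optimal error is $0.2$ for one label, about $0.064$ for two and about $0.0027$ for four. In general, the bounds on Zolotarev's function recalled by Gawlik and Nakatsukasa (2020, §3.1) give
$$0<\varepsilon\le2\exp\Big(-\frac{\pi^2m}{2\log(4/\sigma)}\Big)\qquad(K=2).$$
For fixed $m$, this error tends to $1/4$ as $\sigma\downarrow0$. Without a bound on the noise, repeated binary labels therefore bring no worst-case improvement.

For $m\ge2$, the obstacle is not identifiability at a single input. Two labels agree with probability $1/K+(1-1/K)s(x)^2$, which determines $s(x)$ and hence $g(x)$. But a learner that cannot resolve the variation in $s$ sees a mixture over noise rates. Such a mixture still determines $g$ when $K\ge3$. When $K=2$, it can leave $g-u$ ambiguous by the factor $\rho_m(\sigma)$.

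### 3.2 Robust Loss Functions With One Label

With one label, robustness to a single noise rate already forces a large calibration error, however small that rate is.

**Proposition 3.2.** *Let $\ell$ be a single-label loss such that $\ell(\cdot,1)$ attains its minimum. Suppose that $\ell$ is robust to one constant noise rate $\omega\in(0,(K-1)/K)$. Then the supremum of $\mathrm{CE}(f^*)$ over data distributions and minimisers of the clean risk is at least $(K-1)/(2K)$. Equality holds for a loss that is robust to all simple non-uniform noise.*

Such a loss is therefore neither strictly proper nor calibration-based strictly proper. This recovers both negative results of Olmin and Lindsten on robust losses, and it removes the symmetry assumption from the second.

### 3.3 Robust and Strictly Proper Loss Functions With Two Labels

Let $K\ge3$. For a bounded single-label loss $\ell$, define the *agreement loss*
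$$L_\ell(q,a,b)=\begin{cases}\ell(q,a),&a=b,\\[4pt] \displaystyle-\frac{\ell(q,a)+\ell(q,b)}{K-1}+\frac{\sum_{k\notin\{a,b\}}\ell(q,k)}{(K-1)(K-2)},&a\ne b.\end{cases}\tag{2}$$
It depends on neither $s$ nor $\sigma$, and it reduces to $\ell$ on clean data. Training only on agreeing pairs would leave a bias, because some agreements occur by chance. The second line cancels this bias at every noise rate simultaneously.

**Proposition 3.3.** *For every problem with $K\ge3$ and every $q\in\Delta$,*
$$\mathbb E[L_\ell(q,Z_1,Z_2)\mid X,Y]=s(X)^2\,\ell(q,Y).\tag{3}$$
*If $s$ is constant, the clean and noisy risks have the same minimisers in every model class. If $\ell$ is strictly proper, then for arbitrary $s$ and every class containing $g$, the minimisers of the noisy risk are exactly the models in the class that equal $g$ almost surely.*

Thus (A), (B) and (C) hold together. By comparison, the guarantee of Ghosh et al. (2017) for symmetric losses under non-uniform noise assumes zero clean risk. The next result shows that the construction, including the weight $s^2$, is forced.

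**Proposition 3.4.** *Let $K\ge3$, and let $L$ be a continuous, real-valued two-label loss that is reliable at some level $\sigma<1$. Then there is a continuous strictly proper loss $\ell$ such that, on every problem, the noisy risks of $L$ and $L_\ell$ differ by a constant that does not depend on the model.*

### 3.4 Reliability With Finite Samples

Because (2) has negative weights, it should not be applied to the unbounded cross-entropy. We use instead
$$\ell_{\log}(q,k)=-\log\Big(q_k+\frac1K\Big)-\frac1K\sum_{j=1}^K\log\Big(q_j+\frac1K\Big).$$
Its mean under $p$ is $-\sum_k(p_k+1/K)\log(q_k+1/K)$, so it is strictly proper by Gibbs' inequality. Put
$$V=\frac1{\sigma^2}+\frac1{K\sigma^4}.$$

**Proposition 3.5.** *Let $K\ge3$ and $m=2$.*

*(i) Consider a problem of level $\sigma$ and a finite class $\mathcal F$ containing $g$. Let $\hat f$ minimise the empirical risk of $L_{\ell_{\log}}$ over $\mathcal F$ on $n$ independent examples. For $0<\delta<1$, with probability at least $1-\delta$,*
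$$\mathrm{CE}(\hat f)\le\mathbb E_X\,d(\hat f(X),g(X))\le\sqrt{\frac{2000\,V\log(|\mathcal F|/\delta)}{n}}.$$

*(ii) For $\sigma\le1/4$ and all integers $n,J\ge1$, there is a class $\mathcal F$ of $2^J$ models such that every algorithm has*
$$\mathbb E\,\mathbb E_X\,d(\hat f(X),g(X))\ge\frac1{960}\min\Big\{1,\sqrt{VJ/n}\Big\}$$
*on some problem of level $\sigma$ with $g\in\mathcal F$. For $J=1$, the same bound holds for $\mathbb E\,\mathrm{CE}(\hat f)$.*

The estimator in (i) does not use $\sigma$, and its bound has no term for the complexity of $s$. We have not optimised the constants.

## 4 Discussion

The reason for needing three classes is visible in a product of contrasts. For distinct classes $k,i,j$, consider
$$\big(\mathbb 1\{Z_1=k\}-\mathbb 1\{Z_1=i\}\big)\big(\mathbb 1\{Z_2=k\}-\mathbb 1\{Z_2=j\}\big).\tag{4}$$
If either label is redrawn, this has mean zero. If both are kept, it equals $\mathbb 1\{Y=k\}$, precisely because $i\ne j$. With two classes there is only one contrast, and its square does not reveal the label. The same reasoning covers annotators with different rates $s_1(x)$ and $s_2(x)$, for whom the weight in (3) becomes $s_1(x)s_2(x)$.

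Several ingredients have precedents. Casalaina-Martin et al. (2017) study losses that take several observations. They obtain impossibility results from intersecting convex hulls of level sets, which is the principle behind our lower bounds. Their observations are independent draws from the target distribution, whereas ours share a hidden label. Cancelling an unrestricted nuisance distribution by linear combinations of outcomes is the idea of functional differencing (Bonhomme, 2012). The example in Proposition 3.2 is a normalised version of the unhinged loss (van Rooyen et al., 2015). The proof of Proposition 3.5 follows the standard exponential-moment and Assouad methods (for the latter, see Tsybakov, 2009).

Our positive results rely on Definition 2.1 and on conditionally independent annotations. They do not cover the unknown class-dependent confusions treated by Liu et al. (2023) and Hanada and Futami (2026). Nor do they prevent a sufficiently large network from overfitting. The lower bounds remain valid for any family of noise models that contains ours.

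## 5 Conclusion

Under simple non-uniform noise, a loss can guarantee accuracy and calibration without an estimate of the noise exactly when there are at least three classes and at least two labels per input. In that case an explicit loss does so at the optimal statistical rate. In every other case we have found the unavoidable calibration error and an accuracy-preserving loss that attains it.

# Supplementary material

## A Asymptotic risk minimisers

For $v\in\mathbb R^K$ with zero sum, put $N(v)=K\max_k(-v_k)$. This function is positively homogeneous and is positive for $v\neq0$. Moreover, $u+v\in\Delta$ exactly when $N(v)\le1$. Every point of $\Delta\setminus\{u\}$ can therefore be written uniquely as $u+rv$ with $N(v)=1$ and $0<r\le1$. By convexity, $d(p,u)\le d(e_1,u)=1-1/K$ on $\Delta$. Hence
$$d(u+rv,u+tv)\le|r-t|\,(1-1/K)\qquad\text{when }N(v)=1.\tag{5}$$

### A.1 Agreement Weights

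Let $K\ge3$. Define $w_k(Z_1,Z_2)$ as the average of (4) over the $(K-1)(K-2)$ ordered pairs of distinct classes $i,j\ne k$. Then $w(a,a)=e_a$, while for $a\ne b$,
$$w_k(a,b)=\begin{cases}-\dfrac1{K-1},&k\in\{a,b\},\\[6pt] \dfrac1{(K-1)(K-2)},&k\notin\{a,b\}.\end{cases}$$
Thus $L_\ell(q,a,b)=\sum_kw_k(a,b)\ell(q,k)$.

Condition on $(X,Y)$ and on which labels are kept. A redrawn label is uniform and independent of the other label, so $w$ has mean zero unless both are kept. Both are kept with probability $s(X)^2$, and then $w=e_Y$. Therefore
$$\mathbb E[w(Z_1,Z_2)\mid X,Y]=s(X)^2e_Y.\tag{6}$$

### A.2 Minimax Loss

Let $\rho$ be as in Theorem 3.1. We first find statistics $\alpha(z)\in\mathbb R$ and $\beta(z)\in\mathbb R^K$ with
$$\mathbb E[\alpha(Z)\mid X,Y]=A(s(X)),\qquad\mathbb E[\beta(Z)\mid X,Y]=B(s(X))\,(e_Y-u),\tag{7}$$
where $A$ and $B$ are polynomials satisfying $A>0$ and $\rho A\le B\le A$ on $[\sigma,1]$.

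- For $m=1$, take $\alpha=1$ and $\beta(z)=e_z-u$. Then $A=1$ and $B=s$.
- For $m\ge2$ and $K\ge3$, use the first two labels and take $\alpha=\sum_kw_k$ and $\beta=w-\alpha u$. By (6), $A=B=s^2$.
- For $m\ge2$ and $K=2$, code the first class as $+1$ and the second as $-1$. Then $\mathbb E[Z_1\cdots Z_j\mid X,Y]=(sY)^j$. In the polynomials $A,B$ of Lemma 2.4, replace each monomial $s^j$ by $z_1\cdots z_j$, and call the results $\alpha,\beta_0$. Their conditional means are $A(sY)=A(s)$ and $B(sY)=YB(s)$. Since $e_Y-u=Y(\frac12,-\frac12)$, we can take $\beta=\beta_0\cdot(\frac12,-\frac12)$.

Next, let $\psi(r)=\frac12(r+\min\{1,r/\rho\})$, a continuous increasing bijection of $[0,1]$. The rule $\Psi(u+rv)=u+\psi(r)v$, for $N(v)=1$ and $0\le r\le1$, defines a homeomorphism of $\Delta$.

**Loss function:**
$$L(q,z)=\alpha(z)\,\|\Psi^{-1}(q)-u\|_2^2-2\langle\beta(z),\Psi^{-1}(q)-u\rangle.$$

**Risk minimiser:** For a problem of level $\sigma$ and a flexible class with feature $h$, the minimiser is almost surely unique and equals
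$$f^*=\Psi\big(u+\tau(g-u)\big),\qquad\tau=\frac{\mathbb E[B(s(X))\mid h(X)]}{\mathbb E[A(s(X))\mid h(X)]}\in[\rho,1].\tag{8}$$

*Derivation.* Both $g(X)$ and the prediction $q=f(X)$ are functions of $h(X)$. By (7), the conditional risk given $h(X)$ is
$$\mathbb E[A(s(X))\mid h(X)]\;\big\|\Psi^{-1}(q)-u-\tau(g(X)-u)\big\|_2^2$$
plus a bounded term that does not depend on $q$. The leading factor is positive and $u+\tau(g-u)\in\Delta$, which gives (8).

### A.3 Optimal Robust Single-Label Loss

Put $\theta(q)=(q-u)/\|q-u\|_2$ for $q\ne u$, and $\theta(u)=0$.

**Loss function:** $\ell(q,k)=-\theta_k(q)+\big(N(q-u)-\tfrac12\big)^2$.

**Risk minimiser:** For a label distribution $p=u+rv$ with $N(v)=1$ and $r>0$, the unique point-wise minimiser is $u+v/2$. For $p=u$, the minimisers are all points $u+v/2$ with $N(v)=1$.

*Derivation.* As $\theta(q)$ has zero sum, the point-wise risk is $-\langle\theta(q),p-u\rangle+(N(q-u)-\frac12)^2$. For $p\ne u$, the first term is smallest exactly when $q-u$ is a positive multiple of $p-u$. For $p=u$, it vanishes. The second term is zero exactly when $N(q-u)=\frac12$, and the two terms can be minimised together.

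## B Complete proofs

**Lemma B.1.** *Suppose that $m=1$ or $K=2$, and let $\rho,\varepsilon$ be as in Theorem 3.1. Put $g^0=e_1$ and $g^1=u+\rho(e_1-u)$, so that $d(g^0,g^1)=2\varepsilon>0$. There are finitely supported probability measures $\nu_0,\nu_1$ on $[\sigma,1]$ such that*
$$\int P_{s,g^0}\,\nu_0(ds)=\int P_{s,g^1}\,\nu_1(ds)=:Q.$$

*Proof.* For $m=1$ we have $P_{s,g}=u+s(g-u)$, so point masses at $\sigma$ and $1$ suffice.

Let $K=2$, code the classes as in A.2, and put $t=g_1-g_2$. Then $g^0$ and $g^1$ correspond to $t=1$ and $t=\rho$. Under $P_{s,g}$, a product of $j$ distinct labels has mean $s^j$ for even $j$ and $ts^j$ for odd $j$. These moments determine a law on $\{\pm1\}^m$ affinely. Hence $P_{s,g}$ is an affine function of
$$c(s,t)=(ts,\ s^2,\ ts^3,\ s^4,\dots)\in\mathbb R^m.$$
It is enough to show that the convex hulls of $\{c(s,1):\sigma\le s\le1\}$ and $\{c(s,\rho):\sigma\le s\le1\}$ intersect.

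Suppose they do not. They are compact, so some affine function is positive on the first and negative on the second. Its value at $c(s,t)$ has the form $t\,p_o(s)-p_e(s)$, where $p_o$ is an odd and $p_e$ an even polynomial, both of degree at most $m$. Thus
$$\rho\,p_o<p_e<p_o\qquad\text{on }[\sigma,1].$$
Since $0<\rho<1$, both polynomials are positive on this interval, and $\rho<\rho\,p_o/p_e<1$ there.

By Lemma 2.4, the difference $B/A-\rho\,p_o/p_e$ is then alternately negative and positive at $m+1$ points. The polynomial $Bp_e-\rho\,p_oA$ is therefore nonzero and has at least $m$ distinct positive roots. It is odd, so it has at least $2m+1$ distinct roots. This is impossible, because its degree is at most $2m$. ∎

### Proof of Theorem 3.1

*Upper bound in (i).* Use the loss of A.2. At an input where $g=u$, (8) gives $f^*=u$. At any other input, write $g=u+tv$ with $N(v)=1$, and put $r=\tau t>0$. Then $f^*=u+\psi(r)v$, which ranks the classes as $g$ does.

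Since $\tau\in[\rho,1]$ and $t\le1$, the number $t$ lies in $[r,\min\{1,r/\rho\}]$. This interval has midpoint $\psi(r)$. Its length is $r(1-\rho)/\rho$ if $r\le\rho$ and $1-r$ otherwise, so it is at most $1-\rho$. By (5), $d(f^*,g)\le\varepsilon$, and (1) gives $\mathcal E(L,\sigma)\le\varepsilon$.

If $K\ge3$ and $m\ge2$, then $\varepsilon=0$ and all claims follow. For the rest of the proof, suppose that $m=1$ or $K=2$, and take $g^i,\nu_i,Q$ from Lemma B.1.

*Lower bound in (i).* For $i=0,1$, let $X\sim\nu_i$, $s(x)=x$ and $g\equiv g^i$. The constant models form a flexible class for both problems, and in both the risk of $q$ is $\mathbb E_QL(q,Z)$. If this has no minimiser, then $\mathcal E(L,\sigma)=1$. Otherwise, a minimiser $q$ has calibration errors $d(q,g^0)$ and $d(q,g^1)$ in the two problems. Their sum is at least $2\varepsilon$.

*Part (ii).* Let $\mu$ be uniform on $J$ points. For $i=0,1$, form a random problem by setting $g\equiv g^i$ and drawing the $J$ values of $s$ independently from $\nu_i$.

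The $n$ training inputs are distinct with probability at least $1-n^2/J$. Given distinct inputs, and after averaging over $s$, their label vectors are independent with law $Q$. Conditionally on this event, the output $\hat f$ thus has the same law for both values of $i$.

Put $\bar f=\int\hat f\,d\mu$. By (1), $\mathrm{CE}(\hat f)\ge d(\bar f,g^i)$, and $d(\bar f,g^0)+d(\bar f,g^1)\ge2\varepsilon$. The two averaged errors therefore sum to at least $2\varepsilon(1-n^2/J)$. Hence some $i$ and some fixed function $s$ give $\mathbb E\,\mathrm{CE}(\hat f)\ge\varepsilon(1-n^2/J)$. Let $J\to\infty$.

*Part (iii).* On a one-point input space, $g$ is the only calibrated model. If $L$ were reliable at level $\sigma$, then $g^i$ would uniquely minimise the expected loss under $P_{s,g^i}$ for every $s\in[\sigma,1]$. Uniqueness forces the minimum to be finite. Averaging over the finite support of $\nu_i$ shows that $g^i$ uniquely minimises $\mathbb E_QL(\cdot,Z)$. This cannot hold for both $i=0$ and $i=1$. ∎

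### Proof of Proposition 3.2

Work on a one-point input space. Let $s\in(0,1)$ correspond to $\omega$, and put $p^j=u+s^j(e_1-u)$ for $j\ge0$. The noise turns the label distribution $p^j$ into $p^{j+1}$.

Let $q$ minimise $\ell(\cdot,1)$, which is the clean risk under $p^0$. By robustness and induction, $q$ minimises the clean risk under every $p^j$. Since $p^j\to u$,
$$\sup_jd(q,p^j)\ge\max\{d(q,e_1),d(q,u)\}\ge\tfrac12d(e_1,u)=\frac{K-1}{2K}.$$

For equality, take the loss of A.3. Its set of point-wise minimisers is unchanged when $p$ is replaced by $u+s(p-u)$ with $s>0$. It is therefore robust to all simple non-uniform noise. By (5), each point-wise minimiser is within $\frac12(1-1/K)$ of $p$. Now apply (1). ∎

### Proof of Proposition 3.3

Equation (3) follows from (6). The noisy risk is therefore $\mathbb E[s(X)^2\ell(f(X),Y)]$, which is a positive multiple of the clean risk if $s$ is constant. In general, the noisy risk of $f$ minus that of $g$ is
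$$\mathbb E\Big[s(X)^2\sum_kg_k(X)\big(\ell(f(X),k)-\ell(g(X),k)\big)\Big].$$
For strictly proper $\ell$, the integrand is nonnegative and vanishes exactly where $f(X)=g(X)$. ∎

### Proof of Proposition 3.4

Regard a single-label loss as a map $c:\Delta\to\mathbb R^K$, and put $\Phi_c(q)=\langle q,c(q)\rangle$. If $c$ is strictly proper, then
$$\langle p-q,c(p)\rangle\le\Phi_c(p)-\Phi_c(q)\le\langle p-q,c(q)\rangle.$$
If $c$ is also continuous, it follows that along every segment in $\Delta$, with one-sided derivatives at the ends,
$$\frac{d}{dr}\Phi_c(q+rv)=\langle v,c(q+rv)\rangle.\tag{9}$$
This identity is linear in $c$.

Given $Y=y$, the two labels are independent with law $u+s(e_y-u)$. Expanding the product, the vector $\ell_s(q)$ with entries $\mathbb E[L(q,Z)\mid Y=y]$ has the form
$$\ell_s(q)=c_0(q)+s\,c_1(q)+s^2c_2(q).$$
The coefficients are continuous. All entries of $c_0(q)$ are equal. The entries of $c_1(q)$ sum to zero, because $\sum_y(e_y-u)=0$.

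Reliability on one-point input spaces means that $\ell_s$ is strictly proper for $\sigma\le s\le1$. Each coefficient is a linear combination of $\ell_s$ at three such values of $s$, so each satisfies (9).

For $c_0$, the right side of (9) vanishes. Hence $\Phi_{c_0}$, which is the common entry of $c_0$, is constant.

For $c_1$, fix $q\in\Delta$, and put $v=q-u$ and $\varphi(r)=\Phi_{c_1}(u+rv)$. As $\langle u,c_1\rangle=0$, (9) gives
$$\varphi(r)=r\langle v,c_1(u+rv)\rangle=r\varphi'(r).$$
Thus $\varphi(r)/r$ is constant on $(0,1]$. Letting $r\downarrow0$ shows that $\Phi_{c_1}(q)=\langle q-u,c_1(u)\rangle$. Applying (9) at an interior point $q$, we find that $c_1(q)-c_1(u)$ is orthogonal to all vectors with zero sum. It has zero sum itself, so it vanishes. By continuity, $c_1$ is constant on $\Delta$.

Take $\ell=c_2$. It differs from $\ell_1$ by a constant vector, so it is strictly proper. For every $s$, the vector $\ell_s(q)-s^2\ell(q)$ does not depend on $q$. Comparison with (3) proves the claim. ∎

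### Proof of Proposition 3.5(i)

Fix $f\in\mathcal F$ and condition on $X=x$, which we drop from the notation. Put
$$F_k=f_k+\tfrac1K,\quad G_k=g_k+\tfrac1K,\quad\gamma_k=\sqrt{F_kG_k},\quad r_k=\log\frac{G_k}{F_k},\quad\bar r=\frac1K\sum_kr_k,$$
$$H=\sum_k\big(\sqrt{F_k}-\sqrt{G_k}\big)^2=4-2\sum_k\gamma_k,\qquad M_k=\max\{1,e^{-r_k/2}\},\qquad\kappa=s^2+\tfrac1K.$$

*Elementary bounds.* We have $(\sqrt{F_k}-\sqrt{G_k})^2=4\gamma_k\sinh^2(r_k/4)\ge\gamma_kr_k^2/4$. Also,
$$\gamma_k\ge\gamma_k/M_k=\min\{\gamma_k,G_k\}\ge\max\{1/K,\ g_k/\sqrt K\}.\tag{10}$$
Consequently,
$$\sum_k\gamma_kr_k^2\le4H,\qquad\bar r^2\le\frac1K\sum_kr_k^2\le4H,\qquad\sum_kg_kr_k^2\le4\sqrt K\,H.\tag{11}$$
Further, $\sum_k\gamma_k\le2$ and $|r_k|\le\log(K+1)$. By Jensen's inequality, the averages over $k$ of $\log(KF_k)$ and $\log(KG_k)$ both lie in $[0,\log2]$. Hence $|\bar r|\le\log2$.

Let $D$ be the agreement loss of $f$ minus that of $g$ at $(Z_1,Z_2)=(a,b)$. By (2),
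$$D=r_a+\bar r\quad(a=b),\qquad D=-\frac{r_a+r_b}{K-2}+\frac{2\bar r}{(K-1)(K-2)}\quad(a\ne b).$$
Fix $0<\lambda\le1/4$, and let $S$ be the event that both labels are kept.

*Both labels kept.* Use, in order, Jensen's inequality, the inequality of arithmetic and geometric means, and concavity of $y\mapsto y^{2\lambda}$ and $y\mapsto y^{4\lambda}$:
$$\begin{aligned}\mathbb E[e^{-\lambda D}\mid S]&\le\Big(\sum_kg_ke^{-\lambda r_k}\Big)\Big(\frac1K\sum_ke^{-\lambda r_k}\Big)\le\Big(\sum_k\frac{G_k}2e^{-\lambda r_k}\Big)^2\\&\le\Big(\sum_k\frac{G_k}2e^{-r_k/2}\Big)^{4\lambda}=(1-H/4)^{4\lambda}\le1-\lambda H.\end{aligned}$$

*Some label redrawn.* By A.1, $\mathbb E[D\,\mathbb 1_{S^c}]=0$. Taylor's theorem gives
$$e^{-\lambda D}\le1-\lambda D+\tfrac12\lambda^2T,\qquad T=D^2\max\{1,e^{-\lambda D}\}.$$
We bound $\mathbb E[T\,\mathbb 1_{S^c}]$ separately on agreements and disagreements.

The event $S^c\cap\{Z_1=Z_2=k\}$ has probability $p_k=2s(1-s)g_k/K+(1-s)^2/K^2$. By (10),
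$$p_kM_k\le\big(2s/\sqrt K+1/K\big)\gamma_k\le2\kappa\gamma_k.$$
On this event, $T\le2^{1/4}M_k(2r_k^2+2\bar r^2)$. By (11), the agreements contribute at most
$$2^{1/4}\cdot2\kappa\,(8H+16H)\le58\kappa H.$$

On a disagreement, $|D|\le(|r_a|+|r_b|+|\bar r|)/(K-2)<4$, so $e^{-\lambda D}<3$. Since $K-2\ge K/3$, we get $T\le81(r_a^2+r_b^2+\bar r^2)/K^2$. Each label has law $sg+(1-s)u$. By (11), the disagreements contribute at most
$$\frac{81\,(8s\sqrt K+12)H}{K^2}\le432\kappa H,$$
where we used $sK^{-3/2}\le\kappa/6$ and $K^{-2}\le\kappa/3$.

*Conclusion.* Together, these bounds give
$$\mathbb E[e^{-\lambda D}\mid X=x]\le1-\lambda s^2H+245\lambda^2\kappa H.$$
Choose $\lambda=1/(490\sigma^2V)$, which is below $1/4$ because $\sigma^2V\ge1$. Since $\kappa\le s^2\sigma^2V$, the right side is at most $1-\lambda s^2H/2\le1-H/(980V)$. The Cauchy–Schwarz inequality gives $d(f,g)^2\le2H$. Averaging over $X$,
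$$\mathbb E\,e^{-\lambda D}\le\exp\Big(-\frac{\mathbb E\,d(f(X),g(X))^2}{1960\,V}\Big).$$

By independence and Markov's inequality, the empirical risk of $f$ is at most that of $g$ with probability at most the $n$th power of this bound. A union bound over $\mathcal F$ shows that, with probability at least $1-\delta$,
$$\mathbb E_X\,d(\hat f(X),g(X))^2\le\frac{1960\,V\log(|\mathcal F|/\delta)}n.$$
Jensen's inequality and (1) finish the proof. ∎

### Proof of Proposition 3.5(ii)

Choose $\xi\in\{-1,0,1\}^K$ with $\lfloor K/2\rfloor$ entries of each sign. For $s\in[\sigma,2\sigma]$, define
$$g^{(s)}_k=\frac1K\Big(1+\frac{\sigma\xi_k}{2s}\Big),\qquad P_s=P_{s,g^{(s)}}.$$
Summing over which labels are kept gives
$$K^2P_s(a,b)=1-s^2+\frac{\sigma(1-s)}2(\xi_a+\xi_b)+K\Big(s^2+\frac{s\sigma\xi_a}2\Big)\mathbb 1\{a=b\}.$$
The derivative in $s$ has absolute value at most $5\sigma$ when $a\ne b$, and at most $5K\sigma$ when $a=b$. Since $s\le1/2$ and $g^{(s)}_a\ge1/(2K)$, the events that neither label or both labels are kept give
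$$K^2P_s(a,b)\ge\tfrac14+\tfrac12K\sigma^2\,\mathbb 1\{a=b\}.$$

Take $s_0=\sigma$ and $s_1=\sigma(1+\eta)$ with $0<\eta\le1$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,
$$\mathrm{KL}(P_{s_1}\|P_{s_0})\le100\sigma^4\eta^2+\frac{100\sigma^4\eta^2}{\sigma^2+1/K}\le\frac{200\eta^2}V.$$
On the other hand,
$$d(g^{(s_0)},g^{(s_1)})=\frac{\lfloor K/2\rfloor}K\cdot\frac{\eta}{2(1+\eta)}\ge\frac\eta{12}.$$

Let $X$ be uniform on $J$ points, and assign to each point either $(s_0,g^{(s_0)})$ or $(s_1,g^{(s_1)})$. This defines $2^J$ problems of level $\sigma$, whose clean models form $\mathcal F$. Set $\eta=\min\{1,\sqrt{VJ/(400n)}\}$.

Consider two of these problems that differ only at the point $x$. The laws of their $n$-samples have divergence at most $(n/J)\cdot200\eta^2/V\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. By the triangle inequality, the expectations of $d(\hat f(x),g(x))$ in the two problems therefore sum to at least $\eta/24$.

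Averaging over all such pairs and over $x$ shows that the mean error over the $2^J$ problems is at least $\eta/48$. This gives the stated bound. When $J=1$, the input is constant and $\mathrm{CE}(\hat f)=d(\hat f,g)$. ∎
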